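# How Local Can the Perturbation Be? Online Quantum State Learning and the Distance of Quantum Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Jiang, Zhang, and Sun (2020) predict pure quantum states online with a Follow-the-Perturbed-Leader (FTPL) algorithm whose random perturbation couples all $n$ qubits. In this paper, we ask whether a $k$-local random Hamiltonian can take its place. For classical losses, independent fields on single bits are known to suffice. We show that the quantum answer is governed by $D_n$, the largest distance of a code that stores one qubit in $n$ qubits. For fixed $n$, the best regret over all distributions of $k$-local perturbations is $\Theta(\sqrt T)$ if $k=n$ and $\Theta(\sqrt{T\log T})$ if $D_n\le k<n$. If $k<D_n$, it is $\Omega(T^{q/(q+1)})$ with $q=\lceil D_n/k\rceil\ge2$. Thus the locality needed for $\widetilde O(\sqrt T)$ regret is exactly $D_n$, which grows linearly in $n$. The proof gives a criterion for noise confined to any linear space of matrices. We also show that local measurements can force the noise to match their locality, and that an obstruction remains when the perturbation may depend on the data.

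## Introduction

A complete description of an $n$-qubit state has exponential size, but predicting measurement outcomes can be much easier than recovering that description. Aaronson et al. (2018) formulated this task as an online game and obtained regret $O(\sqrt{nT})$ over $T$ rounds with mixed-state predictions.

Yang et al. (2020) asked for pure predictions, which are cheaper to prepare and transport. Their FTPL algorithm adds a Gaussian Hermitian matrix to the cumulative loss and outputs a ground state. For the absolute loss with binary outcomes, its expected regret is $O(2^n\sqrt T)$. However, the perturbation has $4^n$ independent coefficients and contains interactions of every order. Even if all measurements are local, the perturbed Hamiltonian is not. It is therefore natural to ask how local the perturbation can be.

The classical theory suggests that it can be very local. If all measurements are diagonal, the learner chooses a string in $\{0,1\}^n$. One random field per bit then gives regret $\mathrm{poly}(n)\sqrt T$ against arbitrary bounded losses (Syrgkanis, Krishnamurthy, and Schapire 2016; Dudík et al. 2017; Suggala and Netrapalli 2020).

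For matrices, FTPL has been analyzed with rank-one and Gaussian noise (Garber, Hazan, and Ma 2015; Kotłowski and Warmuth 2015). These distributions span the whole space of loss matrices, as the method of Kalai and Vempala (2005) requires. Algorithms with other forms of randomization attain near-optimal regret with pure predictions (Allen-Zhu and Li 2017; Carmon et al. 2019). We know of no published analysis of local perturbations against quantum measurements.

In this paper, we determine the required locality exactly.

First, we show that uniform noise on a cube is optimal within any linear space of perturbations, up to a factor independent of $T$. The comparison includes time-varying distributions and needs no moment assumptions.

Second, we prove that such a space admits $\widetilde O(\sqrt T)$ regret if and only if no quantum code detects all its operators. The upper bound rests on a quantum counterpart of the isolation lemma of Mulmuley, Vazirani, and Vazirani (1987). The lower bound uses a familiar physical principle: the degeneracy of a code survives local perturbations to high order (Kitaev 2003; Bravyi, Hastings, and Michalakis 2010).

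Third, we consider $\ell$-local measurements. For $\ell\ge4$ and enough qubits, $\widetilde O(\sqrt T)$ regret is possible exactly when $k\ge\ell$.

Finally, we let the learner choose its local perturbation as an arbitrary function of the past. The regret exponent is still at least $1-O(k/n)$.

## Preliminaries

**Notation.** Let $d=2^n$. For a Hermitian matrix $H$, we write $\lambda(H)$ for its largest eigenvalue, $\mathrm{gap}(H)$ for the difference of its two largest eigenvalues, and $\|H\|$ for its operator norm. A **top state** of $H$ is $\psi\psi^\dagger$ for a unit eigenvector $\psi$ with eigenvalue $\lambda(H)$. A **scalar** matrix is a multiple of the identity.

**Local Hamiltonians.** A Pauli string is a tensor product of $n$ matrices from $\{I,\sigma_x,\sigma_y,\sigma_z\}$. Its weight is the number of factors other than $I$. The space $\mathcal L_k$ of **$k$-local Hamiltonians** is the real span of the strings of weight at most $k$. At most $(3n)^k$ of these strings differ from $I$.

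**Quantum codes.** A **code** is an isometry $V:\mathbb C^2\to\mathbb C^d$. It **detects** $Y$ if $V^\dagger YV$ is scalar (Knill and Laflamme 1997). Its **distance** is the largest $D$ such that it detects all of $\mathcal L_{D-1}$. It is **pure** if $V^\dagger QV=0$ for every Pauli string $Q$ of weight $1,\dots,D-1$. Let $D_n$ be the largest distance of a code on $n$ qubits.

Rains (1999, Theorem 15) proved that $D_n\le(n+4)/3$. The quantum Gilbert–Varshamov bound gives pure codes of distance at least $0.189n$ for all large $n$ (Calderbank et al. 1997; see Yuan and Zhu 2026, Theorem A.1, for purity). For these codes we only use purity up to the guaranteed distance.

**Elementary eigenvalue bounds.** If $\omega$ is a top state of $H$, then
$$\lambda(H+X)\ge\lambda(H)+\mathrm{Tr}(X\omega).\tag{1}$$
For unit vectors $\phi,\psi$, the matrix $\phi\phi^\dagger-\psi\psi^\dagger$ has rank at most two and extreme eigenvalues $\pm\beta$, where $\beta^2=1-|\phi^\dagger\psi|^2$. Hence the expectations of $W$ in these two states differ by at most $2\beta\|W\|$, and by at most $\beta\|W\|$ if $W\succeq0$.

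Suppose an isometry $V$ maps onto the top eigenspace of $H$, and all other eigenvalues are at least $g>0$ lower. Then
$$0\le\lambda(H+W)-\lambda(H)-\lambda(V^\dagger WV)\le\|W\|^2/g.\tag{2}$$
The upper bound follows by comparing a unit vector with its normalized projection onto that eigenspace and maximizing $2\beta\|W\|-g\beta^2$.

Define the second difference
$$\Delta(H,X)=\lambda(H+X)+\lambda(H-X)-2\lambda(H).$$
By convexity and (2), if $\|X\|\le1$ then
$$0\le\Delta(H,X)\le2\min\{1,1/\mathrm{gap}(H)\}.\tag{3}$$

## Problem Description and Settings

We use the setting of Theorem 3 of Yang et al. (2020). In round $t$, the learner predicts a state $\omega_t$. It then sees a measurement $0\preceq E_t\preceq I$ and a label $b_t\in\{0,1\}$, both fixed before the game. Its loss is
$$|\mathrm{Tr}(E_t\omega_t)-b_t|=\tfrac12-\tfrac12\mathrm{Tr}(X_t\omega_t),\qquad X_t=(2b_t-1)(2E_t-I).$$
The gain matrix $X_t$ can be any Hermitian matrix of norm at most one. Put $A_t=X_1+\dots+X_t$. Dropping the factor $1/2$, we define
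$$\mathrm{regret}_T=\lambda(A_T)-\sum_{t=1}^T\mathrm{Tr}(X_t\omega_t).$$

A **perturbation space** is $\mathcal S=\mathrm{span}_{\mathbb R}\{I,S_1,\dots,S_m\}$, where $m\ge1$ and the $S_i$ are linearly independent traceless Hermitian matrices of norm one. By compactness, there is $\kappa\ge1$ such that
$$\max_i|z_i|\le\kappa\,\lambda\Big(\sum_iz_iS_i\Big)\quad\text{for all }z\in\mathbb R^m.$$
For $\mathcal L_k$ we use the Pauli basis. Then $\kappa=1$ works, because $(I\pm S_i)/d$ is a state.

An **FTPL algorithm over $\mathcal S$** draws $Z_1,\dots,Z_T\in\mathcal S$ and predicts a top state of $A_{t-1}+Z_t$, breaking ties by any rule. The joint law of the $Z_t$ may depend on $T$, but not on the data. The learning rate is absorbed into $Z_t$.

Let $\mathcal R_T(\mathcal S,\mathcal M)$ be the infimum, over these algorithms, of the worst expected regret when all $E_t$ lie in a real linear space $\mathcal M\ni I$. We omit $\mathcal M$ when the measurements are unrestricted. Unless stated otherwise, asymptotic notation refers to $T\to\infty$ with $n$ and the spaces fixed. The constants in $n^{O(k)}$ are absolute.

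## Our Results

The following theorem answers our question.

**Theorem 1.** *Let $1\le k\le n$.*

1. *If $k=n$, then $\mathcal R_T(\mathcal L_k)=\Theta(\sqrt T)$.*
2. *If $D_n\le k<n$, then $\mathcal R_T(\mathcal L_k)=\Theta(\sqrt{T\log T})$.*
3. *If $k<D_n$ and $q=\lceil D_n/k\rceil$, then for every $T\ge1$,*
$$\mathcal R_T(\mathcal L_k)\ge n^{-O(k)}\,T^{q/(q+1)}.$$
*In this case we also have $\mathcal R_T(\mathcal L_k)=O(T^{1-4^{-n}})$.*

Part 1 is the known case of unrestricted noise. For constant $k$, part 3 keeps the average regret above $1/\mathrm{poly}(n)$ at all horizons up to $2^{\Omega(n)}$.

The first four subsections prove Theorem 1. The last two treat other restrictions on the measurements and the noise.

### Uniform Noise Is Optimal in Every Perturbation Space

Throughout, $U=\sum_iu_iS_i$ with $u$ uniform on $[-1,1]^m$. All our upper bounds use the following algorithm.

> **Algorithm 1** FTPL with uniform noise in $\mathcal S$
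>
> 1. **Input:** a scale $\nu>0$.
> 2. Sample $U$ once.
> 3. **For** $t=1$ to $T$, predict a top state of $A_{t-1}+\nu U$.

Define
$$s_T(\nu)=\sup_{\substack{A,X\in\mathcal M\\ \|A\|\le T,\ \|X\|\le1}}\mathbb E\,\Delta(A+\nu U,X),\qquad \Gamma_T=\inf_{\nu>0}\{\nu+Ts_T(\nu)\}.$$

**Theorem 2.** *Algorithm 1 has expected regret at most $2m\nu+Ts_T(\nu)$. If $\mathcal M$ contains $\mathcal S$ and $\mathcal L_1$, then for an absolute constant $c>0$,*
$$\frac{c\,\Gamma_T}{\kappa^3nm^4}\le\mathcal R_T(\mathcal S,\mathcal M)\le2m\,\Gamma_T.$$

The upper bound is the usual smoothing argument (Abernethy et al. 2014). For the lower bound, we show that a good algorithm must often use small noise. The adversary can then mask that noise with uniform noise of its own.

*Proof.* Let $H=A_{t-1}+\nu U$. Applying (1) to $-X_t$ gives
$$\mathrm{Tr}(X_t\omega_t)\ge\lambda(H+X_t)-\lambda(H)-\Delta(H,X_t).$$
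Summing over $t$ and using $\|U\|\le m$ proves the upper bound.

Now fix any FTPL algorithm, with worst expected regret $B$. A single gain $\pm\sigma_z$ on the first qubit shows that $B\ge1$. We may assume that each $Z_t$ is traceless. Set
$$\tau=\lceil16\kappa^2m^2nB\rceil,\qquad a=4\kappa\tau.$$
If $m(m+1)a+1>T/4$, the claim follows from $\Gamma_T\le2T$. Assume otherwise. Call $Z_t$ *small* if all its coordinates lie in $[-a,a]$.

*Step 1: the noise is often small.* Fix a window of $\tau$ consecutive rounds. For $x\in\{0,1\}^n$, consider the input that equals
$$G_x=\frac1n\sum_i(-1)^{x_i}\sigma_z^{(i)}$$
in the window and zero elsewhere. Run the algorithm on all these inputs with the same randomness, and call its predictions $\omega_t^x$. With $e_x$ the standard basis vectors, put
$$\delta_t=\frac1d\sum_x\|\omega_t^x-e_xe_x^\dagger\|.$$
The matrix $G_x$ has top eigenvector $e_x$ and gap $2/n$, so $1-\mathrm{Tr}(G_x\omega_t^x)\ge\frac2n\|\omega_t^x-e_xe_x^\dagger\|^2$. The regret bound and Jensen's inequality give $\sum_t\mathbb E\delta_t^2\le nB/2$ over the window. By Markov's inequality, the expected number of its rounds with $\delta_t>1/(4\kappa m)$ is at most $\tau/2$.

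Consider any other round of the window, and let $N=\lambda(Z_t)I-Z_t\succeq0$. The cumulative gain has norm at most $\tau$, so $\mathrm{Tr}(N\omega_t^x)\le2\tau$. Also $\|N\|\le2\|Z_t\|\le2\kappa m\lambda(Z_t)$. Hence
$$\lambda(Z_t)=\frac1d\sum_xe_x^\dagger Ne_x\le2\tau+\delta_t\|N\|\le2\tau+\frac{\lambda(Z_t)}2.$$
Thus $\lambda(Z_t)\le4\tau$, and $Z_t$ is small.

Let $t_0=\lceil T/2\rceil$. Disjoint windows cover at least half of the rounds after $t_0$. Therefore
$$\sum_{t>t_0}\Pr(Z_t\text{ is small})\ge T/12.\tag{4}$$

*Step 2: the adversary masks the noise.* Fix $A,X$ as in the definition of $s_T$. Before the game, draw an independent copy $U'$ of $U$ and a uniform sign $\xi$. Put
$$C=A/4+(m+1)aU'.$$
In each of the first $t_0$ rounds, play $(C+\xi X/4)/t_0$, which has norm at most one. Afterwards play $\pm X/2$, so that the cumulative gain alternates between $C+X/4$ and $C-X/4$.

The learner gains at most $\lambda(A_{t_0})\le\lambda(A_T)+1/2$ in the first phase. In a later round, $A_{t-1}=C+Y$ and $X_t=-2Y$, where $Y=\pm X/4$ has a uniform sign independent of $(C,Z_t)$. By (1), the learner's gain is at most
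$$-2\big(\lambda(C+Z_t+Y)-\lambda(C+Z_t)\big).$$
Averaging over the sign yields
$$B+\tfrac12\ge\sum_{t>t_0}\mathbb E\,\Delta(C+Z_t,X/4).$$
Given a small $Z_t$, the coordinates of $(m+1)aU'+Z_t$ are uniform on a cube containing $[-ma,ma]^m$. The smaller cube has relative volume $(m/(m+1))^m\ge1/e$. Since $\Delta$ is nonnegative and homogeneous, (4) gives
$$B+\tfrac12\ge\frac{T}{48e}\,\mathbb E\,\Delta(A+4maU,X).$$
Taking the supremum over $A,X$, we obtain $\Gamma_T\le4ma+72eB$, which proves the claim. □

To bound $s_T$ from below, we will take longer steps. For an integer $h\ge1$,
$$\Delta(H,hX)=\sum_{|j|<h}(h-|j|)\,\Delta(H+jX,X),$$
and the weights sum to $h^2$. Consequently, for $A,X\in\mathcal M$ with $\|A\|\le T/2$ and $\|X\|\le1$, and for $h\le T^{1/3}$,
$$s_T(\nu)\ge h^{-2}\,\mathbb E\,\Delta(A+\nu U,hX).\tag{5}$$

### An Isolation Lemma for Quantum States

For a code $V$, write
$$V^\dagger S_iV=c_iI+a_i\cdot(\sigma_x,\sigma_y,\sigma_z),\qquad a_i\in\mathbb R^3.$$
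The **logical rank** $r(\mathcal S)$ is the minimum of $\dim\mathrm{span}\{a_1,\dots,a_m\}$ over all codes. It is zero exactly when some code detects all of $\mathcal S$.

For $1\le r\le r(\mathcal S)$, define
$$\gamma_r=\min_V\ \max_{|J|=r}\ \min_{h\in\mathbb R^J,\ |h|=1}\Big|\sum_{i\in J}h_ia_i\Big|,$$
where $J\subseteq\{1,\dots,m\}$ and vector lengths are Euclidean. The set of codes is compact, so $\gamma_r>0$.

**Lemma 1.** *If $1\le r\le r(\mathcal S)$, then for every Hermitian $A$ and every $\varepsilon>0$,*
$$\Pr\big(\mathrm{gap}(A+U)\le\varepsilon\big)\le\binom mr\Big(\frac{8\varepsilon}{\gamma_r^2}\Big)^r.$$

The bound does not depend on $\|A\|$. Its proof is a quantitative form of the classical argument that a convex function has few corners (see Alberti, Ambrosio, and Cannarsa 1992).

*Proof.* Write $\gamma=\gamma_r$ and $f(u)=\lambda(A+\sum_iu_iS_i)$. Suppose the gap at $u$ is at most $\varepsilon$. Take the code spanned by the top two eigenvectors, and choose $J$ as in the definition of $\gamma$. Maximizing over the states of this code gives a vector $c\in[-1,1]^J$ with
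$$f(u+h)\ge f(u)-\varepsilon+c\cdot h+\gamma|h|\quad\text{for all }h\in\mathbb R^J.\tag{6}$$

Fix $J$ and the coordinates outside $J$, and regard $f$ as a function on $\mathbb R^J$. Let $\Omega$ be the closed set of points at which (6) holds for some $c\in[-1,1]^J$.

Let $u\in\Omega$, and let $p$ lie in the ball of radius $\gamma/2$ about its vector $c$. By (6), the function $v\mapsto f(v)-p\cdot v$ has a minimizer, and every minimizer is within $2\varepsilon/\gamma$ of $u$. In particular, $p$ is a subgradient of $f$. Since $f$ is 1-Lipschitz in each coordinate, the ball lies in $[-1,1]^J$.

Points of $\Omega$ more than $4\varepsilon/\gamma$ apart have disjoint balls, because a common $p$ would have all its minimizers close to both points. If $v_r$ is the volume of the unit ball, a maximal family of such points therefore has at most $2^r/(v_r(\gamma/2)^r)$ members. The balls of radius $4\varepsilon/\gamma$ about them cover $\Omega$, so
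$$\mathrm{vol}(\Omega)\le2^r(8\varepsilon/\gamma^2)^r.$$
Divide by $2^r$, average over the other coordinates, and sum over $J$. □

### Lower Bounds from Quantum Codes

The adversary can penalize all states outside a code and then play on the encoded qubit, which the noise barely reaches.

Let $0\preceq K\preceq I$ have kernel equal to the range of a code $V$, and let $R$ be the pseudoinverse of $K$. We say that $K$ **hides $\mathcal S$ to order $q$** if
$$V^\dagger Y(RY)^jV\ \text{ is scalar for all }Y\in\mathcal S\text{ and }0\le j\le q-2.\tag{7}$$
For $K=R=I-VV^\dagger$, the matrix in (7) expands into products of the matrices $V^\dagger Y^iV$ with $i\le j+1$. Thus (7) holds whenever $V$ detects $Y,\dots,Y^{q-1}$ for all $Y\in\mathcal S$. In particular, a code of distance at least $D$ hides $\mathcal L_k$ to order $\lceil D/k\rceil$.

**Lemma 2.** *Suppose $K\in\mathcal M$ hides $\mathcal S$ to order $q\ge2$. Suppose also that some $X\in\mathcal M$ has $\|X\|\le1$ and $V^\dagger XV=\sigma_z$. Then, for every $T\ge1$,*
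$$\Gamma_T\ge\frac{T^{q/(q+1)}}{32m\|R\|}.$$

*Proof.* It suffices to consider $\nu$ below the stated bound. Fix $U$ and set
$$\varepsilon=\tfrac18T^{-1/(q+1)},\qquad Z=2\nu U/T,\qquad \mu=\lambda(Z-K),\qquad Y=Z-\mu I\in\mathcal S.$$
Since $|\mu|\le\|Z\|$ and $\|R\|\ge1$, both $\|Y\|$ and $\|RY\|$ are at most $\varepsilon$. As in degenerate perturbation theory, define
$$\widetilde V=(I-RY)^{-1}V,\qquad F=V^\dagger Y\widetilde V=\sum_{j\ge0}V^\dagger Y(RY)^jV.$$
From $\widetilde V=V+RY\widetilde V$ and $KR=I-VV^\dagger$, we get
$$V^\dagger\widetilde V=I,\qquad(Y-K)\widetilde V=VF,\qquad\widetilde V^\dagger(Y-K)\widetilde V=F.$$

A top eigenvector $\psi$ of $Z-K$ satisfies $K\psi=Y\psi$. Applying $R$ gives $\psi=\widetilde Vw$ with $w=V^\dagger\psi\ne0$, and hence $Fw=0$. By (7), $F$ is within $2\varepsilon^q$ of a scalar matrix. Since $F$ is singular, $\|F\|\le4\varepsilon^q$.

Let $\phi_+$ and $\phi_-$ be the normalized columns of $\widetilde V$. The matrix $\widetilde V-V$ has norm at most $1/7$, and its range is orthogonal to that of $V$. Therefore
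$$\phi_\pm^\dagger(Z-K)\phi_\pm\ge\mu-4\varepsilon^q,\qquad\pm\,\phi_\pm^\dagger X\phi_\pm\ge1/2.$$
Put $H=-TK/2+\nu U=\frac T2(Z-K)$ and $h=\lfloor T^{1/(q+1)}\rfloor$. Testing $H\pm hX$ on $\phi_\pm$ gives
$$\Delta(H,hX)\ge h-4T\varepsilon^q\ge h/2.$$
By (5), $Ts_T(\nu)\ge T/(2h)\ge T^{q/(q+1)}/2$. □

### Classification of Perturbation Spaces

**Theorem 3.** *For every perturbation space $\mathcal S$,*
$$\mathcal R_T(\mathcal S)=\begin{cases}\Theta(\sqrt T)&\text{if }r(\mathcal S)\ge2,\\ \Theta(\sqrt{T\log T})&\text{if }r(\mathcal S)=1,\\ \Omega(T^{2/3})&\text{if }r(\mathcal S)=0.\end{cases}$$

*Proof.* By (3),
$$s_T(\nu)\le2\sup_{\|A\|\le T}\int_1^\infty\Pr\big(\mathrm{gap}(A+\nu U)\le x\big)\,\frac{dx}{x^2}.\tag{8}$$

If $r(\mathcal S)\ge2$, Lemma 1 bounds the probability by $\min\{1,O(x^2/\nu^2)\}$. Hence $s_T(\nu)=O(1/\nu)$, and $\nu=\sqrt T$ gives the upper bound. Independent gains $\pm\sigma_z$ on one qubit give the usual $\Omega(\sqrt T)$ lower bound.

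If $r(\mathcal S)=0$, take a code $V$ that detects $\mathcal S$. Apply Lemma 2 with $K=I-VV^\dagger$, $X=V\sigma_zV^\dagger$, and $q=2$, followed by Theorem 2.

If $r(\mathcal S)\ge1$, use Lemma 1 in (8) for $x\le T$, and bound the probability by one for $x>T$. This gives
$$s_T(\nu)\le\frac{16m\log T}{\gamma_1^2\nu}+\frac2T.$$
For $T\ge2$, the choice $\nu=\sqrt{T\log T}/\gamma_1$ yields
$$\mathcal R_T(\mathcal S)\le\frac{18m}{\gamma_1}\sqrt{T\log T}+2.\tag{9}$$

It remains to prove the lower bound when $r(\mathcal S)=1$. By Theorem 2, it suffices to show $Ts_T(\nu)=\Omega(\sqrt{T\log T})$ uniformly over $\nu\le\sqrt{T\log T}$. Choose a code, and a basis for it, with $V^\dagger\mathcal SV=\mathrm{span}\{I,\sigma_z\}$. Put
$$A=-\tfrac T2(I-VV^\dagger),\quad X=V\sigma_xV^\dagger,\quad L=m\sqrt{T\log T},\quad h=\lfloor T^{1/3}\rfloor.$$
The traceless part of $\nu V^\dagger UV$ is $\zeta\sigma_z$, where $\zeta$ is a nonzero linear form in $u$. Since $\|\nu U\|\le L$, inequality (2) gives
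$$\Delta(A+\nu U,hX)\ge2\sqrt{\zeta^2+h^2}-2|\zeta|-\frac{4L^2}T\ge\frac{2h^2}{2|\zeta|+h}-\frac{4L^2}T.$$
The density of $\zeta$ is symmetric, log-concave, and supported in $[-L,L]$. Thus $|\zeta|$ is stochastically smaller than a uniform variable on $[0,L]$. By (5),
$$s_T(\nu)\ge\frac{\log(1+2L/h)}L-\frac{4L^2}{Th^2}\ge\frac1{6m}\sqrt{\frac{\log T}T}-O\Big(\frac{\log T}{T^{2/3}}\Big).\qquad\square$$

*Proof of Theorem 1.* We have $r(\mathcal L_n)=3$, which gives part 1.

If $k\ge D_n$, no code detects $\mathcal L_k$, so $r(\mathcal L_k)\ge1$. If $k<n$, every $k$-local operator compresses to a diagonal matrix on the repetition code $\mathrm{span}\{e_{0\cdots0},e_{1\cdots1}\}$, so $r(\mathcal L_k)\le1$. This gives part 2.

For the lower bound in part 3, take a code of distance $D_n$. Apply Lemma 2 with $K=I-VV^\dagger$ and $X=V\sigma_zV^\dagger$. Then apply Theorem 2 with $\kappa=1$ and $m\le(3n)^k$.

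For the upper bound, use the single noise operator $S_1\propto\sum_i2^i\sigma_z^{(i)}$, whose eigenvalues are distinct. Let $N=d(d-1)$. Here $N\ge12$, since $k<D_n$ forces $n\ge2$. The discriminant
$$p(u)=\prod_{i<j}(\lambda_i-\lambda_j)^2$$
of $A+\nu uS_1$ is a polynomial in $u$ of degree $N$. Its leading coefficient is $\nu^N$ times a positive constant depending only on $n$.

Let $\|A\|,\nu\le T$ and $|u|\le1$. A gap of at most $x$ implies $p(u)\le x^2(4T)^{N-2}$. Then $u$ lies within $O(T^{1-2/N}x^{2/N}/\nu)$ of one of the $N$ complex roots of $p$, so the probability of such a gap has the same order. By (8), $s_T(\nu)=O(T^{1-2/N}/\nu)$. Taking $\nu=T^{1-1/N}$ gives regret $O(T^{1-1/N})$, and $N\le4^n$. □

For example, the experiments of Yang et al. (2020) use four qubits. The vectors $e_{0000}+e_{1111}$ and $e_{0011}+e_{1100}$ span a code of distance two, so Rains's bound gives $D_4=2$. Single-qubit fields therefore incur worst-case regret $\Omega(T^{2/3})$. Two- and three-qubit interactions give $\Theta(\sqrt{T\log T})$, and four-qubit interactions are needed for $O(\sqrt T)$.

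### Local Measurements and Noise with Few Parameters

The preceding adversaries use global measurements. Restricting the measurements leads to a second exact threshold.

**Theorem 4.** *Let $\ell\ge4$ and $n\ge2\ell^2$. For every $T\ge1$:*

1. *If $k\ge\ell$, then $\mathcal R_T(\mathcal L_k,\mathcal L_\ell)\le n^{O(\ell)}\sqrt T$.*
2. *If $1\le k<\ell$ and $q=\lceil\ell/k\rceil$, then $\mathcal R_T(\mathcal L_k,\mathcal L_\ell)\ge n^{-O(k)}T^{q/(q+1)}$.*

*Proof.* Part 1 is the argument of Kalai and Vempala (2005). Use noise in $\mathcal L_\ell$. The function $f(H)=\lambda(H+X)-\lambda(H)$ takes values in $[-1,1]$ and ignores scalar shifts of $H$. Moreover, $\Delta(H,X)=f(H)-f(H-X)$. The Pauli coefficients of $X$ satisfy $\sum_ix_i^2\le1$, so shifting $\nu u$ by them changes its law by at most $\sqrt m/(2\nu)$ in total variation. Thus $s_T(\nu)\le\sqrt m/\nu$, and Theorem 2 applies.

For part 2, take the planar surface code of distance $\ell$ (Bravyi and Kitaev 1998). It encodes one qubit in $\ell^2+(\ell-1)^2$ qubits and is the joint $+1$ eigenspace of independent commuting Pauli strings of weight at most four. A Pauli string $X$ of weight $\ell$ acts on it as $\sigma_z$. Add the generator $\sigma_z$ on each unused qubit, obtaining generators $g_1,\dots,g_{n-1}$. Let
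$$K=\frac1{2n}\sum_i(I-g_i)\in\mathcal L_\ell,$$
so that $\|R\|\le n$.

Every Pauli string maps the code into an eigenspace of $K$. Hence, for Pauli strings $Q_0,\dots,Q_j$, the matrix $V^\dagger Q_0RQ_1\cdots RQ_jV$ is a multiple of $V^\dagger Q_0\cdots Q_jV$. If each $Q_i$ has weight at most $k$ and $j\le q-2$, their product has weight below $\ell$, and this matrix is scalar. Thus (7) holds. Lemma 2 and Theorem 2 finish the proof. □

One might instead allow nonlocal noise operators but use only a few of them. Exponentially many turn out to be necessary, although far fewer than $d^2$ suffice.

**Theorem 5.**

1. *If $q\ge2$ and $\binom{m+q-1}{q-1}^2<d$, then $\mathcal R_T(\mathcal S)=\Omega(T^{q/(q+1)})$. In particular, $\widetilde O(\sqrt T)$ regret requires $m\ge\sqrt d-1$.*
2. *Let $n$ be even, and split the qubits into two equal halves. Let $\mathcal S$ be spanned by the Pauli strings supported within one half, so that $m=2d-2$. Then $\mathcal R_T(\mathcal S)=O(d^{3/2}\sqrt{T\log T})$, with an absolute constant.*

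*Proof.* For part 1, the real span $\mathcal W$ of $\{Y^i:Y\in\mathcal S,\ 0\le i<q\}$ has dimension $N\le\binom{m+q-1}{q-1}$. We construct a code detecting $\mathcal W$ by the argument of Knill, Laflamme, and Viola (2000).

Since $N^2<d$, we can successively choose unit vectors $v_0,\dots,v_N$ with $v_i\perp\mathcal Wv_j$ for $j<i$. The $N+1$ functionals $W\mapsto v_i^\dagger Wv_i$ on $\mathcal W$ satisfy a nontrivial real linear relation, with coefficients $c_i$. Taking $W=I$ shows that $\sum_ic_i=0$. Rescale so that the positive coefficients sum to one. Then $\sum_{c_i>0}\sqrt{c_i}\,v_i$ and $\sum_{c_i<0}\sqrt{-c_i}\,v_i$ span a code detecting $\mathcal W$. Apply Lemma 2 and Theorem 2.

For part 2, consider any code, with columns $\psi,\phi$, and let $\gamma=\max_i|a_i|$. Let $\rho,\rho'$ be the reduced states of $\psi,\phi$ on the second half, and let $\mathrm{Tr}_2$ trace out that half. Expanding in Pauli strings gives
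$$\|\mathrm{Tr}_2(\psi\phi^\dagger)\|_F^2\le\sqrt d\,\gamma^2,\qquad\|\rho-\rho'\|_F^2\le4\sqrt d\,\gamma^2.$$
On the other hand,
$$\|\mathrm{Tr}_2(\psi\phi^\dagger)\|_F^2=\mathrm{Tr}(\rho\rho')\ge d^{-1/2}-\tfrac12\|\rho-\rho'\|_F^2.$$
Hence $\gamma^2\ge1/(3d)$ for every code, and (9) applies. □

### Perturbations That Depend on the Data

Now let $Z_t\in\mathcal L_k$ be any randomized function of the past. This includes adaptive learning rates, and even learners that identify the adversary's code and design $Z_t$ for it. Theorem 2 no longer applies. However, a local Hamiltonian can influence the encoded qubit only by moving amplitude out of the code, and the adversary can charge for that amplitude.

**Theorem 6.** *Let $D>2k$, and suppose a code $V$ satisfies $V^\dagger QV=0$ for all Pauli strings $Q$ of weight $1,\dots,D-1$. Let $q=\lceil D/k\rceil$. Every algorithm that predicts a top state of $A_{t-1}+Z_t$, with data-dependent $Z_t\in\mathcal L_k$, has worst expected regret at least*
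$$c\,(3n)^{-k}\,T^{q/(q+2)},$$
*where $c>0$ is an absolute constant.*

The exponent is at least $3/5$. For large $n$, the Gilbert–Varshamov bound makes the theorem applicable to all $k\le0.094n$, with exponent $1-O(k/n)$.

*Proof.* Let $K=I-VV^\dagger$ and $X=V\sigma_zV^\dagger$, and set
$$\varepsilon=\tfrac18T^{-1/(q+2)},\qquad h=\lceil8m/\varepsilon^2\rceil.$$
The adversary plays $X_t=-K+y_tX$ with $y_t\in\{\pm1\}$, so $\|X_t\|=1$. Put $x_t=y_1+\dots+y_t$. Then $\lambda(A_T)=|x_T|$.

*Step 1: the learner either leaves the code or follows the leader.* Fix a round, and write $s=t-1$, $x=x_{t-1}$, and $H=-sK+xX+Z_t$. Let $\psi$ be the predicted eigenvector and $\beta=\|K\psi\|$. We claim that
$$|x|\ge h\ \text{ and }\ \beta^2\le2/h\quad\Longrightarrow\quad\mathrm{sgn}(x)\,\psi^\dagger X\psi\ge1/2.\tag{10}$$

Take $Z_t$ traceless, so that $V^\dagger Z_tV=0$ and $\mu=\lambda(H)\ge|x|$. Put $a=\mu+s>0$, $W=Z_t/a$, and $w=V^\dagger\psi$. Applying $K$ to the eigenvalue equation gives $K\psi=KW\psi$.

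Write $W=\sum_i\alpha_iS_i$. Since $D>2k$, we have $KWV=WV$ and
$$V^\dagger W^2V=\Big(\sum_i\alpha_i^2\Big)I\succeq\frac{\|W\|^2}m\,I.$$
Using $\beta\le\varepsilon/(2\sqrt m)$, we obtain
$$\beta=\|KW\psi\|\ge\|W\|\Big(\sqrt{(1-\beta^2)/m}-\beta\Big)\ge\frac{\|W\|}{2\sqrt m}.$$
Thus $\|W\|\le\varepsilon$. Moreover, $\mu\le|x|+a\varepsilon$, which implies $a\le4T$.

Let $\widetilde V=(I-KW)^{-1}V$ and $F=V^\dagger W\widetilde V$. As in Lemma 2, $\psi=\widetilde Vw$ and $\widetilde V^\dagger V=I$. Since $\mu I-H=\mu VV^\dagger+aK-xX-aW$ and $K\widetilde V=KW\widetilde V$, we have
$$(\mu I-H)\widetilde V=V(\mu I-x\sigma_z-aF).$$
The last factor equals $\widetilde V^\dagger(\mu I-H)\widetilde V\succeq0$ and annihilates $w$. So $w$ is a top eigenvector of $x\sigma_z+aF$. By (7), $F$ is within $2\varepsilon^q$ of a scalar matrix. Therefore
$$x\,\frac{w^\dagger\sigma_zw}{\|w\|^2}\ge|x|-16T\varepsilon^q\ge\tfrac34|x|.$$
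Since $\|w\|^2=1-\beta^2\ge2/3$, claim (10) follows.

*Step 2: both choices are costly.* Draw the signs before the game as follows. Call round $t$ *active* if $|x_{t-1}|\ge h$. Given the earlier signs, $y_t$ has mean $-\mathrm{sgn}(x_{t-1})/h$ in active rounds and mean zero otherwise. Let $M$ be the number of active rounds.

The learner's gain is $-\beta^2+y_t\psi^\dagger X\psi$. Its conditional mean is nonpositive in inactive rounds. In an active round it is at most $-1/h$ if $\beta^2>2/h$, and at most $-1/(2h)$ otherwise, by (10). Hence
$$\mathbb E\,\mathrm{regret}_T\ge\mathbb E|x_T|+\frac{\mathbb EM}{2h}.$$

Let $\varphi(x)=x^2$ for $|x|\le h$ and $\varphi(x)=2h|x|-h^2$ otherwise. The conditional mean increment of $\varphi(x_t)$ is $1$ in inactive rounds. By convexity, it is at least $-2$ in active rounds. Thus
$$2h\,\mathbb E|x_T|\ge\mathbb E\varphi(x_T)\ge T-3\,\mathbb EM.$$
The last two inequalities give expected regret at least $T/(6h)$, and some fixed sequence of signs attains this bound. Finally, $h\le513(3n)^kT^{2/(q+2)}$. □

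## Summary and Future Work

We have determined how local the perturbation of a pure-state FTPL algorithm can be while retaining $\widetilde O(\sqrt T)$ regret. Against arbitrary measurements, the threshold is the optimal quantum code distance $D_n$. Removing the remaining logarithmic factor requires interactions among all $n$ qubits. Against $\ell$-local measurements, with $\ell\ge4$ and $n\ge2\ell^2$, the threshold is $\ell$. For classical losses, single-bit fields suffice in both settings.

Three questions remain open. First, we have not determined the exponent for $k<D_n$, where our bounds are $1-O(k/n)$ and $1-4^{-n}$. Closing this gap requires knowing to what order a finely tuned Hamiltonian can protect a degeneracy. Second, the upper bound in part 2 of Theorem 1 has a constant obtained by compactness. Theorem 5 makes it explicit for even $n$ and $k\ge n/2$, but its size near $k=D_n$ is unknown. Third, for data-dependent perturbations and large $n$, our results place the threshold between $0.094n$ and $D_n$ without identifying it.
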